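\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,a4wide}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\ud}{\mathrm{d}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\ee}{\mathsf{E}}
\newcommand{\av}{\mathsf{A}}
\newcommand{\F}{\mathscr{F}}
\newcommand{\Ex}{\mathscr{E}}
\newcommand{\p}{\mathfrak{p}}
\newcommand{\tp}{\tilde{\mathfrak{p}}}
\newcommand{\emp}{\tilde{\mathfrak{e}}}
\newcommand{\xn}{\tilde{\boldsymbol{\xi}}^{(n)}}
\newcommand{\ind}{\mathbf{1}}

\title{Inverse probability under an arbitrary exchangeable law:\\ confidence levels as logarithmic averages of Bayesian previsions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\small\textbf{Abstract} Let $\tilde\xi_1,\tilde\xi_2,\dots$ be exchangeable random elements of a Borel subset of a Polish space, with law $\rho$ and an arbitrary prior. For each $n$, let $C_n$ be a confidence set of exact level $\gamma$ which depends symmetrically on the first $n$ observations. We prove that the average of the posterior probabilities of the $C_n$'s, taken with weights $1/n$ over a finite set $I$ of sample sizes, differs from $\gamma$ by $\varepsilon$ or more with $\rho$-probability at most $2\exp(-\frac{\varepsilon^2}{2}\sum_{n\in I}1/n)$. Nothing else is assumed about the model, the prior or the sets. As a consequence, every weak limit theorem for a function of the parameter and the unordered sample has a Bernstein--von Mises counterpart valid for every prior: the logarithmic averages of the posterior laws converge weakly, $\rho$-almost surely, to the frequentistic limit. For real observations, under an integrability condition, we also obtain the exact order and constant, in logarithmic average, of the Wasserstein distance between the posterior and the point mass at the empirical measure. Finally, we determine which averages over sample sizes work for all priors, and show that the opposite passage, from credibility to coverage, fails.}

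\section{Introduction}\label{sect:intro}

A frequentist evaluates the probability of a relation between data and unknown law by keeping the law fixed and letting the data vary. A Bayesian keeps the data fixed and lets the law vary. The problem of \emph{inverse probability} asks when the first evaluation can stand for the second. Its prototype is Laplace's inversion of the Bernoulli--de Moivre theorem. Its everyday form is the question whether a $95\%$ confidence set deserves to be believed with probability $0.95$.

Cifarelli, Dolera and Regazzini (2016) approach this problem from the side of a Bayesian whose only assumption is exchangeability. The prior is arbitrary, and approximations are judged under the exchangeable law $\rho$ itself, as in the consistency theorem of Doob (1949). They bound the distance between the posterior and the point mass at the empirical measure by a multiple of $\sqrt{\log\log n/n}$. Further bounds of this kind are in Dolera and Regazzini (2019) and, for predictive distributions, in Berti et al.\ (2009) and Berti, Pratelli and Rigo (2018). Such bounds say where the posterior is concentrated, but they do not identify its probabilities with frequentistic ones.

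That identification is the content of Bernstein--von Mises theorems, which require conditions on the prior. See van der Vaart (1998) for parametric models, Lo (1983), Castillo and Nickl (2014), Castillo and Rousseau (2015) and Rosa (2026) for infinite-dimensional ones, and Fortini and Petrone (2024) for Gaussian approximations under $\rho$, given conditions on the predictive rule. Without conditions the identification is false, as Cox (1993) and Freedman (1999) show even for Gaussian priors. Moreover, a valid confidence set can be quite unbelievable once the data are seen; see Buehler (1959) and M\"uller and Norets (2016).

The present paper shows that these disagreements cancel out along a single sequence of observations, whatever the prior. Let $C_n$ be a confidence set of exact level $\gamma$, based symmetrically on $\xn=(\tilde\xi_1,\dots,\tilde\xi_n)$, and let $q(\xn,C_n)$ be its posterior probability. A particular case of Theorem \ref{thm:ineq} states that, with $H_N:=\sum_{n\le N}1/n$,
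\begin{equation}\label{eq:intro}
\rho\left(\left\{\left|\frac1{H_N}\sum_{n=1}^N\frac{q(\xn,C_n)}{n}-\gamma\right|\ge\varepsilon\right\}\right)\le 2N^{-\varepsilon^2/2}\qquad(N\in\N,\ \varepsilon>0).
\end{equation}
No dimension, smoothness, domination or rate of estimation enters. The same holds for the predictive probability of a prediction region concerning any number of future observations.

Three consequences are drawn for symmetric procedures, all under $\rho$ and in the sense of logarithmic averages. First, a procedure has asymptotic level $\gamma$ throughout a model if and only if it has asymptotic credibility $\gamma$ for every prior on that model. Second, the Bernstein--von Mises phenomenon, for weak convergence, needs no condition on the prior and is not confined to Gaussian limits. Third, for real observations and under an integrability condition, the Wasserstein distance studied by Cifarelli, Dolera and Regazzini has exact order $n^{-1/2}$, with a constant that depends on the limiting frequencies only. These conclusions are weaker than those of a classical Bernstein--von Mises theorem where one is available. For arbitrary priors, however, averaging cannot be avoided, and we determine exactly how much of it is needed.

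There are two close antecedents. By Fubini's theorem, $q(\xn,C_n)$ has expectation $\gamma$ under $\rho$; see Pratt (1965). That expectation mixes all the possible laws, whereas (\ref{eq:intro}) concerns the one law and the one sequence that actually occur. At the other extreme, when the prior is a point mass, our limit theorems become almost sure central limit theorems, due to Brosamler (1988), Schatte (1988) and Lacey and Philipp (1990), and extended to general statistics by Berkes and Cs\'aki (2001). The general case does not follow by conditioning on the unknown law, since the sampling mean of $q(\xn,C_n)$ depends on the prior and need not be $\gamma$. Nor does it follow from the calibration theorem of Dawid (1982), since the statistician may never learn whether $C_n$ covers.

The proof rests on the following observation. The discrepancy $q(\xn,C_n)-\gamma$ is exactly the difference between an increment of a martingale for the observations and an increment of a reversed martingale for the empirical measures. Forward-backward decompositions come from the theory of stationary Markov processes (Lyons and Zheng (1988), Wu (1999)), and the multiplicative form used here borrows the positive test functions of Donsker and Varadhan (1975). For Hoeffding bounds for reversible chains with a spectral gap, see Le\'on and Perron (2004). Under $\rho$ the empirical measures are neither stationary nor, in general, mixing. What takes the place of these properties is the fact that Bayesian updating commutes with symmetrization.

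Section \ref{sect:prel} fixes the notation. Section \ref{sect:main} states and discusses the results, and Section \ref{sect:proofs} proves them.

\section{Preliminaries}\label{sect:prel}

Subsection \ref{sect:exch} collects the facts about exchangeability that will be used. Subsection \ref{sect:eval} defines the two evaluations to be compared, and Subsection \ref{sect:aver} introduces the averages.

\subsection{Exchangeable observations}\label{sect:exch}

Throughout, $\X$ is a Borel subset of a Polish space and $[\X]$ is the space of probability measures on $\X$, with the topology of weak convergence $\Rightarrow$. The observations $\tilde\xi_i$ are the coordinates of $\X^\infty$. By de Finetti's theorem (see Aldous (1985)), an exchangeable law has the form
$$
\rho=\int_{[\X]}\p^\infty\,q(\ud\p)
$$
for a unique prior $q$. Expectation under $\rho$ is denoted by $\ee$. Put $\emp_n:=\frac1n\sum_{i\le n}\delta_{\tilde\xi_i}$. Let $\tp$ be the weak limit of $\emp_n$ where it exists, and a fixed element of $[\X]$ elsewhere. Then $\tp$ has law $q$ and, given $\tp$, the observations are independent with law $\tp$. The posterior $q(\xn)=q(\xn,\cdot)$ is the conditional law of $\tp$ given $\F_n:=\sigma(\xn)$, with $\F_0$ trivial.

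Let $\Ex_n$ be the $\sigma$-algebra of the Borel subsets of $\X^\infty$ which are invariant under permutations of the first $n$ coordinates, with $\Ex_0:=\Ex_1$. These $\sigma$-algebras decrease, $\tp$ is measurable with respect to all of them, and $\ee[\,\cdot\mid\Ex_n]$ is the average over the $n!$ permutations. Each such permutation $\tau$ preserves $\rho$ and $\F_n$, so that $\ee[Y\circ\tau\mid\F_n]=\ee[Y\mid\F_n]\circ\tau$ almost surely (a.s.). Hence, for $Y$ nonnegative or integrable,
\begin{equation}\label{eq:commute}
\ee\big[\ee[Y\mid\F_n]\mid\Ex_m\big]=\ee\big[\ee[Y\mid\Ex_m]\mid\F_n\big]\qquad(m\le n).
\end{equation}
In particular, if $Y$ is $\Ex_m$-measurable, then so is a version of $\ee[Y\mid\F_n]$.

We also use Theorem 2 of Blackwell and Dubins (1962): if $Y_n\to Y$ a.s.\ and $\ee\sup_n|Y_n|<\infty$, then
\begin{equation}\label{eq:BD}
\ee[Y_n\mid\F_n]\to Y\qquad(\rho\text{-a.s.}).
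\end{equation}

\subsection{Direct and inverse evaluations}\label{sect:eval}

A \emph{procedure} is a sequence $f=\{f_n\}_{n\ge1}$ of Borel functions $f_n:\X^n\times[\X]\to\R$ such that $f_n(x_1,\dots,x_n,\p)$ is \emph{symmetric} in $x_1,\dots,x_n$. Whenever $f_n(\xn,\tp)$ is integrable, its frequentistic value and its Bayesian prevision are, respectively,
$$
\bar f_n(\p):=\int_{\X^n}f_n(x,\p)\,\p^n(\ud x),\qquad \hat f_n:=\int_{[\X]}f_n(\xn,\p)\,q(\xn,\ud\p).
$$
Their \emph{discrepancy} is
$$
\Delta_n:=\hat f_n-\ee[\bar f_n(\tp)\mid\F_n]=\ee[f_n(\xn,\tp)-\bar f_n(\tp)\mid\F_n].
$$
If $f_n(x,\p)=\ind\{\p\in C_n(x)\}$, then $\bar f_n$ is the coverage probability of $C_n$ and $\hat f_n$ is its posterior probability. Confidence sets for a functional of $\p$ are a special case. If $f_n(x,\p)=\p^m(B_n(x))$, where $B_n(x)\subset\X^m$ and $m=m_n\le\infty$, then $\bar f_n$ and $\hat f_n$ are the coverage and the predictive probability of a prediction region for the next $m$ observations. In both cases $\Delta_n=\hat f_n-\gamma$ when the coverage equals $\gamma$ for $q$-almost every $\p$, and $\Delta_n\le\hat f_n-\gamma$ when it is at least $\gamma$.

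\subsection{The averaging issue}\label{sect:aver}

For a nonempty finite set $I\subset\N$ and a sequence $y=\{y_n\}$ of numbers or measures, put
$$
H(I):=\sum_{n\in I}\frac1n,\qquad \av_I[y]:=\frac1{H(I)}\sum_{n\in I}\frac{y_n}{n}.
$$
We write $H_N$ and $\av_N$ when $I=\{1,\dots,N\}$. Since $\av_N$ gives much weight to small samples, shorter windows are also of interest. The windows $I_N=\{l_N+1,\dots,N\}$, with $1\le l_N<N$, are called \emph{admissible} if
$$
\frac{\log(N/l_N)}{\log\log N}\to\infty .
$$
This allows $l_N=N^{1-o(1)}$. It also allows $l_N=1$, which gives the same limits as $\av_N$.

\section{Main results}\label{sect:main}

Unless otherwise stated, $\X$ and $q$ are arbitrary. The first statement is the qualitative form of the inversion.

\begin{thm}\label{thm:inv}
Let $f$ be a $[0,1]$-valued procedure and let $c:[\X]\to[0,1]$ be a Borel function.
\begin{enumerate}
\item[(a)] If $\bar f_n(\p)\to c(\p)$ for $q$-almost every $\p$, then, for every admissible sequence of windows,
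$$
\av_{I_N}[\hat f]\to c(\tp)\qquad(\rho\text{-a.s.}).
$$
\item[(b)] Let $\mathcal P$ be a Borel subset of $[\X]$. Then $\av_N[\bar f(\p)]\to c(\p)$ for every $\p\in\mathcal P$ if and only if $\av_N[\hat f]\to c(\tp)$ in $\rho$-probability for every prior $q$ with $q(\mathcal P)=1$.
\end{enumerate}
\end{thm}

The proof is in Subsection \ref{sect:pfinv}. It depends on the following finite-sample inequalities, which are the central result of the paper. The data are examined at fixed sample sizes, and the weight that an examination can bear is the fraction of its observations that are new.

\begin{thm}\label{thm:ineq}
Let $0=n_0<n_1<\dots<n_K$ be integers and $a_1,\dots,a_K$ real numbers. For a procedure $f$, put
$$
\kappa_k:=1-\frac{n_{k-1}}{n_k},\qquad S_j:=\sum_{k=1}^j a_k\Delta_{n_k}.
$$
\begin{enumerate}
\item[(a)] If $f$ is $[0,1]$-valued, then
\begin{equation}\label{eq:mgf}
\ee\big[e^{S_K}\big]\le\exp\Big(\frac12\sum_{k=1}^K\frac{a_k^2}{\kappa_k}\Big).
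\end{equation}
In particular, for every nonempty finite $I\subset\N$ and every $\varepsilon>0$,
\begin{equation}\label{eq:hoeff}
\rho\big(\{|\av_I[\Delta]|\ge\varepsilon\}\big)\le2\exp\big(-\varepsilon^2H(I)/2\big).
\end{equation}
\item[(b)] If each $f_n(\xn,\tp)$ is square integrable and $\sigma_n^2:=\ee[(f_n(\xn,\tp)-\bar f_n(\tp))^2]$, then
\begin{equation}\label{eq:L2}
\ee[S_K^2]\le4\sum_{k=1}^K\frac{a_k^2\sigma_{n_k}^2}{\kappa_k},\qquad
\ee\Big[\max_{j\le K}S_j^2\Big]\le25\sum_{k=1}^K\frac{a_k^2\sigma_{n_k}^2}{\kappa_k}.
\end{equation}
The constant $4$ cannot be lowered.
\end{enumerate}
\end{thm}

See Subsection \ref{sect:pfineq} for the proof. Since the constants are universal, the space, the prior and the procedure may all depend on $n_K$, as they do in high-dimensional problems. The next statement is a Bernstein--von Mises theorem with no condition on the prior.

\begin{thm}\label{thm:bvm}
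Let $\mathbb S$ be a Polish space and let $R_n:\X^n\times[\X]\to\mathbb S$ be Borel and symmetric in the observations. Suppose that, for $q$-almost every $\p$, the law of $R_n(\cdot,\p)$ under $\p^n$ converges weakly to a probability measure $G_\p$. Let
$$
Q_n(B):=q\big(\xn,\{\p: R_n(\xn,\p)\in B\}\big)
$$
be the posterior law of $R_n$. Then, for every admissible sequence of windows,
$$
\av_{I_N}[Q]\Rightarrow G_{\tp}\qquad(\rho\text{-a.s.}).
$$
In particular, let $g:\X\to\R^d$ be Borel, with $\int|g|^2\ud\p<\infty$ for $q$-almost every $\p$. Then the averaged posterior laws of $\sqrt n\,(\int g\,\ud\tp-\int g\,\ud\emp_n)$ converge weakly, $\rho$-a.s., to the centered Gaussian law whose covariance is that of $g$ under $\tp$.
\end{thm}

The proof is in Subsection \ref{sect:pfbvm}. In a parametric model one may take $R_n=\sqrt n(\theta-\hat\theta_n)$. If the maximum likelihood estimator $\hat\theta_n$ is asymptotically normal at $q$-almost every $\theta$, the usual Gaussian limit results, even for a discrete or singular prior. The theorem applies in the same way to likelihood ratios, Kolmogorov statistics, extreme values and cube-root estimators.

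We now return to the distance between the posterior and $\delta_{\emp_n}$. For $\X=\R$, write $\mathsf F_\p$ for the distribution function of $\p$. The Gini--Monge--Wasserstein distance of order one between laws with finite mean is $\ud_{[\R]}(\p,\p')=\int|\mathsf F_\p-\mathsf F_{\p'}|\,\ud t$. Let $\ud_{[[\R]]}$ be the distance of order one built on it, and put
$$
J(\p):=\int_\R\sqrt{\mathsf F_\p(t)[1-\mathsf F_\p(t)]}\,\ud t,\qquad \emp_{n,m}:=\frac1m\sum_{i=1}^m\delta_{\tilde\xi_{n+i}}.
$$
Theorem 4 of Cifarelli, Dolera and Regazzini (2016) bounds the upper limit of $\sqrt{n/\log\log n}\;\ud_{[[\R]]}(q(\xn),\delta_{\emp_n})$ by $\sqrt2J(\tp)$, provided that $\ee|\tilde\xi_1|^{2+\delta}<\infty$ for some $\delta>0$. That hypothesis implies the one below.

\begin{thm}\label{thm:gini}
If $\X=\R$ and $\ee[J(\tp)]<\infty$, then
\begin{equation}\label{eq:gini}
\frac1{\log N}\sum_{n=1}^N\frac1n\,\sqrt n\;\ud_{[[\R]]}\big(q(\xn),\delta_{\emp_n}\big)\to\sqrt{\frac2\pi}\,J(\tp)\qquad(\rho\text{-a.s.}).
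\end{equation}
Moreover, for every sequence of positive integers $m_n\to\infty$,
\begin{equation}\label{eq:ginipred}
\frac1{\log N}\sum_{n=1}^N\frac1n\sqrt{\frac{nm_n}{n+m_n}}\;\ee\big[\ud_{[\R]}(\emp_{n,m_n},\emp_n)\mid\F_n\big]\to\sqrt{\frac2\pi}\,J(\tp)\qquad(\rho\text{-a.s.}).
\end{equation}
\end{thm}

For the proof see Subsection \ref{sect:pfgini}. The last two statements mark the limits of the inversion. The first one concerns the choice of the averages.

\begin{prop}\label{prop:sharp}
(a) Let $\{w_n\}$ be a probability distribution on $\N$ with finite support, and put $W_j:=\sum_{2^j\le n<2^{j+1}}w_n$. Then
$$
\frac18\sum_{j\ge0}W_j^2\le\sup\ee\Big[\Big(\sum_nw_n\Delta_n\Big)^2\Big]\le4\sum_{j\ge0}W_j^2,
$$
where the supremum is over all spaces, priors and $[0,1]$-valued procedures. Along a sequence of such weights, $\sum_nw_n\Delta_n\to0$ in probability for every space, prior and $[0,1]$-valued procedure if and only if $\max_jW_j\to0$.

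(b) Let $B>0$ and $l_N=\lfloor N/(\log N)^B\rfloor$ for large $N$. There are a prior and a $[0,1]$-valued procedure such that $\bar f_n$ converges $q$-almost everywhere to a constant smaller than $1$, while $\rho$-a.s.\ $\av_{I_N}[\hat f]=1$ for infinitely many $N$.
\end{prop}

Thus neither single sample sizes nor arithmetic means over $\{1,\dots,N\}$ will do, and the factor $\log\log N$ in the definition of admissibility is the right one. The second statement shows that the roles of the two evaluations cannot be interchanged.

\begin{prop}\label{prop:converse}
Let $\X=\{0,1\}$, identify $\p$ with $\theta=\p(\{1\})$, and fix $\gamma\in(0,1)$. There is a non-atomic prior for which the intervals $C_n:=\{\theta:q(\xn,[0,\theta])\le\gamma\}$ have posterior probability exactly $\gamma$, while their coverage probabilities $\bar f_n(\theta)$ satisfy
$$
\liminf_{N\to\infty}\av_N[\bar f(\theta)]=0,\qquad\limsup_{N\to\infty}\av_N[\bar f(\theta)]=1
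$$
for $q$-almost every $\theta$.
\end{prop}

The propositions are proved in Subsections \ref{sect:pfsharp} and \ref{sect:pfconv}. Some comments close the section.

\begin{remark}
If the sample is doubled at each of $K$ examinations, (\ref{eq:mgf}) shows that the arithmetic mean of the $K$ discrepancies exceeds $\varepsilon$ in modulus with probability at most $2e^{-K\varepsilon^2/4}$. Up to a constant, each doubling is therefore worth an independent replication of the whole experiment, \emph{including a new draw from the prior}, although $\tp$ is drawn only once. The resulting error, of order $(\log N)^{-1/2}$, decreases slowly. By Proposition \ref{prop:sharp}(a), no weights on $\{1,\dots,N\}$ achieve a better order in the worst case.
\end{remark}

\begin{remark}\label{rmk:finite}
Theorem \ref{thm:ineq} has a finitary version. Let $\tilde\xi_1,\dots,\tilde\xi_M$ be exchangeable, not necessarily extendible. Put $\tp:=\emp_M$, and replace $\p^n$ with the law of $n$ draws without replacement from the population $\p$. Then (\ref{eq:mgf}) and (\ref{eq:L2}) hold for $n_K\le M$, with the larger weights
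$$
\kappa_k=1-\frac{n_{k-1}(M-n_k)}{n_k(M-n_{k-1})}.
$$
This compares design-based confidence statements, under simple random sampling, with the previsions of any exchangeable model for the population. See Subsection \ref{sect:pffinite}.
\end{remark}

\begin{remark}
Symmetry cannot be dropped. If all the $C_n$'s coincide with one set based on $\tilde\xi_1$, their posterior probabilities tend to $0$ or $1$. On the other hand, any $f_n$ can be symmetrized without changing $\bar f_n$. Notice also that a statement which holds $\rho$-a.s.\ holds $\p^\infty$-a.s.\ for $q$-almost every $\p$. Nothing is asserted at a prescribed $\p_0$, where even consistency may fail (Diaconis and Freedman (1986)).
\end{remark}

\section{Proofs}\label{sect:proofs}

The first subsection constructs, for each fixed $\p$, the test functions needed for Theorem \ref{thm:ineq}. The second proves that theorem. The remaining ones deduce the other statements.

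\subsection{On a resampling operator}\label{sect:oper}

Fix integers $0\le m<n$ and put $\kappa:=1-m/n$. For $\p\in[\X]$, let $\mathcal H_\p$ be the subspace of symmetric functions in $\mathrm L^2(\p^n)$, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. Put
$$
\Pi h(x_1,\dots,x_n):=\int_{\X^{n-m}}h(x_1,\dots,x_m,y)\,\p^{n-m}(\ud y),
$$
and let $Th$ be the average of $\Pi h$ over the permutations of $x_1,\dots,x_n$. Thus $T$ replaces $n-m$ randomly chosen observations with new draws from $\p$. It preserves nonnegativity, and $T1=1$. Both $\Pi$ and symmetrization are orthogonal projections, so $\langle h',Th\rangle=\langle\Pi h',\Pi h\rangle$ on $\mathcal H_\p$. Hence $T$ is self-adjoint and positive semidefinite on $\mathcal H_\p$. Moreover,
\begin{equation}\label{eq:gap}
\langle h,Th\rangle=\|\Pi h\|^2\le(1-\kappa)\|h\|^2+\kappa\langle h,1\rangle^2\qquad(h\in\mathcal H_\p).
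\end{equation}
This inequality is classical; see Hoeffding (1948), Efron and Stein (1981) and Dembo, Kagan and Shepp (2001). Indeed, in the orthogonal Hoeffding decomposition $h=\sum_{S\subset\{1,\dots,n\}}h_S$, symmetry gives $\|h_S\|^2=v_{|S|}$, with $v_0=\langle h,1\rangle^2$. Then $\|h\|^2=\sum_j\binom njv_j$ and $\|\Pi h\|^2=\sum_j\binom mjv_j$, and $\binom mj\le\frac mn\binom nj$ for $j\ge1$.

If $h(x,\p)$ is jointly Borel, so are $\Pi h$ and $Th$. We use the same letter for such a function and for its value at $(\xn,\tp)$. For symmetric $h$, nonnegative or integrable, one then has
\begin{equation}\label{eq:cond}
\ee[h\mid\F_m,\tp]=\Pi h,\qquad\ee[\Pi h\mid\Ex_n]=Th .
\end{equation}
Here $h$ is $\Ex_n$-measurable and $\Pi h$ is $\Ex_m$-measurable.

\begin{lem}\label{lem:u}
Let $f$ be a $[0,1]$-valued procedure, $\lambda\in\R$ and $\delta>0$. Put
$$
D:=1-\kappa\lambda(f_n-\bar f_n)+\kappa(\lambda^2/4+\delta).
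$$
Then $D\ge\kappa\delta$. Moreover, there is a Borel function $u:\X^n\times[\X]\to(0,\infty]$, symmetric in the observations, such that $u(\cdot,\p)\in\mathcal H_\p$ for every $\p$ and $Tu\le Du$.
\end{lem}

\begin{proof}
Since $\lambda(f_n-\bar f_n)\le|\lambda|\le1+\lambda^2/4$, one has $D\ge1-\kappa+\kappa\delta\ge\kappa\delta$. Also $D\le D_*:=1+|\lambda|+\lambda^2/4+\delta$.

Fix $\p$ and $h\in\mathcal H_\p$ with $\|h\|=1$. Put $s:=\bar f_n(\p)$ and $t:=\int f_nh^2\,\ud\p^n$. Writing $h=f_nh+(1-f_n)h$ and applying the Cauchy--Schwarz inequality to each term gives
$$
\langle h,1\rangle^2\le\Big(\sqrt{st}+\sqrt{(1-s)(1-t)}\Big)^2=1-\Big(\sqrt{t(1-s)}-\sqrt{s(1-t)}\Big)^2\le1-(t-s)^2 .
$$
The last step uses $\sqrt{t(1-s)}+\sqrt{s(1-t)}\le1$. Since $(t-s)^2\ge\lambda(t-s)-\lambda^2/4$, inequality (\ref{eq:gap}) yields
$$
\langle h,Th\rangle\le1-\kappa\lambda(t-s)+\kappa\lambda^2/4=\int(D-\kappa\delta)h^2\,\ud\p^n .
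$$
By homogeneity, the inequality between the two outer members holds for all $h\in\mathcal H_\p$. Apply it to $D^{-1/2}h$. It shows that the positive semidefinite operator $L:=D^{-1/2}TD^{-1/2}$ on $\mathcal H_\p$ has norm at most $1-\kappa\delta/D_*<1$. Now define
$$
u:=\sum_{j\ge0}(D^{-1}T)^j(1/D)=D^{-1/2}\sum_{j\ge0}L^j(D^{-1/2}).
$$
The terms are positive, symmetric and jointly Borel, and the series converges in $\mathcal H_\p$ for each $\p$. By monotone convergence, $Du=1+Tu$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:ineq}}\label{sect:pfineq}

Write $\Pi_k$ and $T_k$ for the operators of Subsection \ref{sect:oper} with $(m,n)=(n_{k-1},n_k)$.

To prove (a), fix $\delta>0$. Let $D_k$ and $u_k$ be given by Lemma \ref{lem:u} with $\lambda=2a_k/\kappa_k$. The random variables $u_k$ and $\Pi_ku_k$ are a.s.\ positive and finite. Put
$$
Z_k:=\frac{u_k}{\Pi_ku_k},\qquad z_k:=\ee[Z_k\mid\F_{n_k}],
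$$
and
\begin{equation}\label{eq:Dhat}
\hat D_k:=\ee[D_k\mid\F_{n_k}]=1-2a_k\Delta_{n_k}+\frac{a_k^2}{\kappa_k}+\kappa_k\delta>0 .
\end{equation}
By (\ref{eq:commute}), one can take $z_k$ to be $\Ex_{n_{k-1}}$-measurable and $\hat D_k$ to be $\Ex_{n_k}$-measurable.

First read the $z_k$'s forward. By (\ref{eq:cond}), $\ee[Z_k\mid\F_{n_{k-1}},\tp]=1$. Hence $0<z_k<\infty$ a.s.\ and $\ee[z_k\mid\F_{n_{k-1}}]=1$, so that
\begin{equation}\label{eq:fwd}
\ee\Big[\prod_{k=1}^Kz_k\Big]=1 .
\end{equation}

Now read them backward. By (\ref{eq:cond}) and the lemma, $\ee[1/Z_k\mid\Ex_{n_k}]=T_ku_k/u_k\le D_k$. Jensen's inequality and (\ref{eq:commute}) then give
$$
\ee[1/z_k\mid\Ex_{n_k}]\le\ee\big[\ee[1/Z_k\mid\F_{n_k}]\mid\Ex_{n_k}\big]=\ee\big[\ee[1/Z_k\mid\Ex_{n_k}]\mid\F_{n_k}\big]\le\hat D_k .
$$
So $(z_k\hat D_k)^{-1}$ is $\Ex_{n_{k-1}}$-measurable and has conditional expectation at most $1$ given $\Ex_{n_k}$. Conditioning successively on $\Ex_{n_1},\dots,\Ex_{n_K}$, one obtains
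\begin{equation}\label{eq:bwd}
\ee\Big[\prod_{k=1}^K(z_k\hat D_k)^{-1}\Big]\le1 .
\end{equation}

The Cauchy--Schwarz inequality, applied to (\ref{eq:fwd}) and (\ref{eq:bwd}), eliminates the $z_k$'s and leaves $\ee[\prod_k\hat D_k^{-1/2}]\le1$. From (\ref{eq:Dhat}) and $1+x\le e^x$,
$$
\hat D_k^{-1/2}\ge\exp\Big(a_k\Delta_{n_k}-\frac{a_k^2}{2\kappa_k}-\frac{\kappa_k\delta}2\Big).
$$
Letting $\delta\downarrow0$ proves (\ref{eq:mgf}).

To get (\ref{eq:hoeff}), enumerate $I$ as $n_1<\dots<n_K$ and take $a_k=\pm\varepsilon/n_k$, with a common sign. Since $\kappa_k\ge1/n_k$, the right-hand side of (\ref{eq:mgf}) is at most $e^{\varepsilon^2H(I)/2}$. Markov's inequality bounds each of the two tails by $e^{-\varepsilon^2H(I)/2}$.

To prove (b), put $g_k:=f_{n_k}-\bar f_{n_k}$. For $q$-almost every $\p$, this is an element of $\mathcal H_\p$ orthogonal to the constants. The subspace of such elements is invariant under $T_k$, and on it $T_k$ has norm at most $1-\kappa_k$, by (\ref{eq:gap}). Hence $h_k:=\sum_{j\ge0}T_k^jg_k$ converges in norm and absolutely almost everywhere. It has a jointly Borel symmetric version, and
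$$
h_k-T_kh_k=g_k,\qquad\|h_k\|\le\|g_k\|/\kappa_k .
$$
The random variable $Y_k:=h_k-\Pi_kh_k$ is $\Ex_{n_{k-1}}$-measurable. By (\ref{eq:cond}), it satisfies $\ee[Y_k\mid\F_{n_{k-1}}]=0$ and $\ee[Y_k\mid\Ex_{n_k}]=g_k$. Furthermore,
$$
\ee[Y_k^2\mid\tp]=\|h_k\|^2-\|\Pi_kh_k\|^2=\langle h_k,g_k\rangle\le\|g_k\|^2/\kappa_k .
$$
Put $\phi_k:=\ee[Y_k\mid\F_{n_k}]$. By (\ref{eq:commute}), $\phi_k$ is $\Ex_{n_{k-1}}$-measurable and $\ee[\phi_k\mid\Ex_{n_k}]=\ee[g_k\mid\F_{n_k}]=\Delta_{n_k}$. This gives the decomposition announced in Section \ref{sect:intro}:
$$
\Delta_{n_k}=\phi_k-\beta_k,\qquad\beta_k:=\phi_k-\ee[\phi_k\mid\Ex_{n_k}].
$$
The $\phi_k$'s are martingale differences for $\{\F_{n_k}\}$, the $\beta_k$'s are reversed martingale differences for $\{\Ex_{n_k}\}$, and $\ee[\beta_k^2]\le\ee[\phi_k^2]\le\sigma_{n_k}^2/\kappa_k$.

Let $V^2:=\sum_ka_k^2\sigma_{n_k}^2/\kappa_k$. By orthogonality, $\sum_ka_k\phi_k$ and $\sum_ka_k\beta_k$ both have $\mathrm L^2$-norm at most $V$. This gives the first bound in (\ref{eq:L2}). For the second, write
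$$
S_j=\sum_{k\le j}a_k\phi_k-\sum_{k\le K}a_k\beta_k+\sum_{j<k\le K}a_k\beta_k .
$$
Doob's maximal inequality, applied to the first and the third sums, bounds the $\mathrm L^2$-norm of $\max_j|S_j|$ by $2V+V+2V$.

Finally, let $q$ be the point mass at the standard Gaussian law. Take $f_n(x,\p)=n^{-1/2}\sum_{i\le n}x_i$, $n_k=k$ and $a_k=1/k$. Then $V^2=H_K$, whereas
$$
\ee[S_K^2]=\sum_{j,k\le K}\frac1{\sqrt{jk}\,\max(j,k)}\sim4\log K .
$$
So the constant $4$ is optimal.

\subsection{Proof of Theorem \ref{thm:inv}}\label{sect:pfinv}

For integers $0\le i<j$ with $j\ge2$, the set $I=\{2^i+1,\dots,2^j\}$ has $H(I)\le j-i$. By (\ref{eq:hoeff}),
$$
\rho\Big(\Big\{\Big|\sum_{n\in I}\frac{\Delta_n}n\Big|\ge\sqrt{6(j-i)\log j}\Big\}\Big)\le2j^{-3}.
$$
These bounds are summable over $(i,j)$, so a.s.\ only finitely many of the events occur. Given $1\le l<N$, take $i=\lfloor\log_2l\rfloor$ and $j=\lceil\log_2N\rceil$. Since $|\Delta_n|\le1$, replacing $I$ with $\{l+1,\dots,N\}$ changes the sum by at most $2$. Therefore, a.s., for all large $N$ and all $1\le l<N$,
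$$
\Big|\sum_{n=l+1}^N\frac{\Delta_n}n\Big|\le2+\sqrt{6\,\big(2+\log_2(N/l)\big)\,\log\lceil\log_2N\rceil}.
$$
As $H(I_N)\ge\log(N/l_N)-1$, admissibility gives $\av_{I_N}[\Delta]\to0$ a.s. Under the hypothesis of (a), (\ref{eq:BD}) gives $\hat f_n-\Delta_n=\ee[\bar f_n(\tp)\mid\F_n]\to c(\tp)$ a.s. The averages $\av_{I_N}$ preserve this limit because $H(I_N)\to\infty$. This proves (a).

In (b), the ``if'' part follows by taking $q=\delta_\p$ and expectations, since then $\ee[\hat f_n]=\bar f_n(\p)$. For the ``only if'' part, put $c_n:=\bar f_n(\tp)-c(\tp)$ and $\hat c_n:=\ee[c_n\mid\F_n]$, so that
$$
\hat f_n=\Delta_n+\ee[c(\tp)\mid\F_n]+\hat c_n .
$$
In view of (\ref{eq:hoeff}) and (\ref{eq:BD}), it suffices to show that $\av_N[\hat c]\to0$ in $\mathrm L^2$. Let $\Gamma_n:=\sum_{m\le n}c_m/m$. For $n\le m$ one has $\ee[\hat c_n\hat c_m]=\ee[\hat c_nc_m]$. Since $|\hat c_n|\le1$,
$$
\ee\Big[\Big(\sum_{n\le N}\frac{\hat c_n}n\Big)^2\Big]\le2\sum_{n\le N}\frac1n\,\ee\big[\hat c_n(\Gamma_N-\Gamma_{n-1})\big]\le4H_N\,\ee\Big[\max_{n\le N}|\Gamma_n|\Big].
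$$
By hypothesis $\Gamma_n/H_n\to0$ a.s., and $|\Gamma_n|\le H_n$. Dominated convergence shows that the last member is $o(H_N^2)$.

\subsection{Proof of Theorem \ref{thm:bvm}}\label{sect:pfbvm}

Weak convergence of probability measures on $\mathbb S$ is determined by a countable family of continuous functions $\psi:\mathbb S\to[0,1]$. For each of them, apply Theorem \ref{thm:inv}(a) to $f_n:=\psi\circ R_n$ and $c:=\limsup_n\bar f_n$. Here $\hat f_n=\int\psi\,\ud Q_n$, and $\bar f_n(\p)\to c(\p)=\int\psi\,\ud G_\p$ for $q$-almost every $\p$. Thus, outside a single null set, $\int\psi\,\ud\av_{I_N}[Q]\to\int\psi\,\ud G_{\tp}$ for all $\psi$ in the family. The particular case follows from the central limit theorem.

\subsection{Proof of Theorem \ref{thm:gini}}\label{sect:pfgini}

The two assertions are treated together by allowing $m=m_n=\infty$, with the conventions $\emp_{n,\infty}=\tp$ and $nm/(n+m)=n$. Put
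$$
B_n(t):=\sqrt{\frac{nm}{n+m}}\,\big[\mathsf F_{\emp_n}(t)-\mathsf F_{\emp_{n,m}}(t)\big].
$$
If $J(\p)<\infty$, then $\p$ has finite mean. In this case let $f_n(x,\p)$ be the expectation of $\int|B_n(t)|\,\ud t$ when $\xn$ is fixed at $x$ and the later observations have law $\p^\infty$. If $J(\p)=\infty$, put $f_n(x,\p):=0$. This defines a nonnegative procedure. Since a point mass admits only one coupling with a given law,
$$
\ud_{[[\R]]}(q(\xn),\delta_{\emp_n})=\ee[\ud_{[\R]}(\tp,\emp_n)\mid\F_n].
$$
So the left-hand sides of (\ref{eq:gini}) and (\ref{eq:ginipred}) are both of the form $(\log N)^{-1}\sum_{n\le N}\hat f_n/n$.

Under $\p^\infty$, $B_n(t)$ is centered, has variance $\mathsf F_\p(t)[1-\mathsf F_\p(t)]$, and is asymptotically Gaussian. Its absolute mean therefore converges to $\sqrt{2/\pi}$ times its standard deviation. For $J(\p)<\infty$, dominated convergence in $t$, and the inequalities of Jensen and Minkowski, give respectively
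\begin{equation}\label{eq:J}
\bar f_n(\p)\to\sqrt{2/\pi}\,J(\p),\qquad\|f_n(\cdot,\p)\|_{\mathrm L^2(\p^n)}\le J(\p).
\end{equation}

As $J(\tp)$ need not be square integrable, we change the prior. Let $q'$ be the prior with density proportional to $1+J$ with respect to $q$. The corresponding law $\rho'$ has the same null sets as $\rho$. Put $f'_n:=f_n/(1+J)$, and let $\hat f'_n$ and $\Delta'_n$ be computed under $q'$. By (\ref{eq:J}), the variances $\sigma_n^2$ of $f'$ are at most $1$. Apply the maximal inequality in (\ref{eq:L2}) with $n_k=k$ and $a_k=\ind\{k>r\}/(kH_k)$. Since $\sum_k1/(kH_k^2)<\infty$, letting $K$ and then $r$ go to infinity shows that $\sum_n\Delta'_n/(nH_n)$ converges a.s. By Kronecker's lemma, $\av_N[\Delta']\to0$ a.s. Together with (\ref{eq:BD}) and (\ref{eq:J}), this gives
$$
\av_N[\hat f']\to\sqrt{\frac2\pi}\,\frac{J(\tp)}{1+J(\tp)}\qquad\text{a.s.}
$$
By Bayes' formula, $\hat f_n=\hat f'_n\;\ee[1+J(\tp)\mid\F_n]$. The first factor is nonnegative and the second converges a.s.\ to $1+J(\tp)$. Hence $\av_N[\hat f]\to\sqrt{2/\pi}\,J(\tp)$ a.s., and it remains to recall that $H_N\sim\log N$.

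\subsection{Proof of Proposition \ref{prop:sharp}}\label{sect:pfsharp}

In each dyadic block with $W_j>0$, draw an index $\nu_j$ with probabilities $w_n/W_j$, independently of the observations. Then $\sum_nw_n\Delta_n$ is the mean of $\sum_jW_j\Delta_{\nu_j}$ over these draws. By Jensen's inequality, it suffices to prove the upper bound for fixed $\nu_j$'s. Along the even values of $j$ all the weights $\kappa_k$ are at least $1/2$, and $\sigma_n^2\le1/4$. So (\ref{eq:L2}) bounds the second moment of the even part of the sum by $2\sum_{j\text{ even}}W_j^2$. The odd part is treated likewise, and $(x+y)^2\le2x^2+2y^2$ gives the upper bound.

For the lower bound, let $q$ be the point mass at the standard Gaussian law and $f_n(x,\p):=\ind\{x_1+\dots+x_n>0\}$. For $m\le n$,
$$
\ee[\Delta_m\Delta_n]=\frac1{2\pi}\arcsin\sqrt{m/n}.
$$
This is always positive, and it is at least $1/8$ when $m$ and $n$ lie in the same block. The example does not depend on the weights. Since $|\Delta_n|\le1$ and $\max_jW_j^2\le\sum_jW_j^2\le\max_jW_j$, the last assertion of (a) follows too.

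To prove (b), let $q$ be the point mass at the uniform law on $(0,1)$. Put $a:=1/(2B)$ and $f_n(x,\p):=\ind\{\min_ix_i>a/n\}$, so that $\bar f_n\to e^{-a}<1$ at that law. For large $j$, let $N_j:=\lceil\exp(j^{3/2})\rceil$ and $\ell_j:=l_{N_j}$. The events
$$
E_j:=\{\tilde\xi_i>a/\max(i,\ell_j)\ \text{ for all }N_{j-1}<i\le N_j\}
$$
are independent. Their probabilities are at least $(1-a/\ell_j)^{\ell_j}\prod_{\ell_j<i\le N_j}(1-a/i)$, which is of order $(\ell_j/N_j)^a\sim j^{-3/4}$. So infinitely many of them occur a.s. On the other hand, the events $\{\min_{i\le N_{j-1}}\tilde\xi_i\le a/\ell_j\}$ have probabilities at most $aN_{j-1}/\ell_j$, which are summable. Hence, a.s., for infinitely many $j$ one has $\tilde\xi_i>a/\max(i,\ell_j)$ for all $i\le N_j$. For those $j$, $\hat f_n=1$ throughout $I_{N_j}$.

\subsection{Proof of Proposition \ref{prop:converse}}\label{sect:pfconv}

Put $\eta_k:=4^{-(k+1)!}$. Let $q$ be the law of $\tilde\theta:=\frac14+\sum_{k\ge1}\epsilon_k\eta_k\in[\frac14,\frac12]$, where the $\epsilon_k$'s are independent fair binary digits. The posteriors are non-atomic, so $C_n$ has posterior probability $\gamma$.

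For $k\ge2$, the values of $(\epsilon_1,\dots,\epsilon_{k-1})$ divide the support of $q$ into cells of diameter at most $2\eta_k$, at mutual distance at least $\eta_{k-1}/2$. Let $q_k$ be the prior conditioned on the cell containing $\tilde\theta$. Then
$$
U_k:=q_k([0,\tilde\theta])=\sum_{j\ge k}2^{k-j-1}\epsilon_j
$$
is uniform on $[0,1]$.

Consider the sample sizes $\eta_{k-1}^{-3}<n\le N_k:=\eta_k^{-1/2}$. By Chebyshev's inequality, the cell nearest to the observed frequency contains $\tilde\theta$ with probability at least $1-4\eta_{k-1}$. This probability is also the mean posterior mass of that cell. So the mean posterior mass of the cell containing $\tilde\theta$ is at least $1-8\eta_{k-1}$. Within a cell, the log-likelihood varies by at most $8n\eta_k\le8\eta_k^{1/2}$. Hence the mean total variation distance between $q(\xn)$ and $q_k$ tends to zero as $k\to\infty$, uniformly over these $n$.

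Since $U_k$ is uniform, it follows that $\ee|\ind\{\tilde\theta\in C_n\}-\ind\{U_k\le\gamma\}|\to0$ with the same uniformity. Conditioning on $\tilde\theta$, one may replace the first indicator with $\bar f_n(\tilde\theta)$. The smaller sample sizes are negligible in $\av_{N_k}$, because $\log\eta_{k-1}^{-3}/\log N_k=6/(k+1)$. Therefore
$$
\av_{N_k}[\bar f(\tilde\theta)]-\ind\{U_k\le\gamma\}\to0
$$
in mean, and a.s.\ along a deterministic subsequence. Along this subsequence, the events ``$U_k\le\gamma$ infinitely often'' and ``$U_k>\gamma$ infinitely often'' have probabilities at least $\gamma$ and $1-\gamma$. They are tail events of the $\epsilon_j$'s, so both have probability one.

\subsection{Complement on finite populations}\label{sect:pffinite}

In the setting of Remark \ref{rmk:finite}, let $\Pi h$ be the conditional expectation of $h$ given the population and the first $m$ draws. Relations (\ref{eq:commute}) and (\ref{eq:cond}) are unchanged. Independence was used in the proofs of (\ref{eq:mgf}) and (\ref{eq:L2}) only to obtain (\ref{eq:gap}). So it suffices to check that inequality with $1-\kappa=m(M-n)/[n(M-m)]$. This is a known fact about the Bernoulli--Laplace model (compare Diaconis and Shahshahani (1987)), and a short proof follows.

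Label the $M$ units. Let $\mathcal V_j$ be the space of functions with zero sum on the $j$-subsets, with the Euclidean norm. Define $\Lambda_j:\mathcal V_j\to\mathcal V_{j+1}$ by summing over the $j$-subsets of a given $(j+1)$-subset. Counting gives
$$
\Lambda_j^*\Lambda_j=\Lambda_{j-1}\Lambda_{j-1}^*+(M-2j)\,\mathrm{Id}\qquad(1\le j<M).
$$
Since $\mathcal V_0=\{0\}$, induction yields $\|\Lambda_j\|^2\le j(M-j-1)$. Averaging over one further draw is the operator $\Lambda_j^*/(M-j)$. With respect to the uniform probabilities on subsets, its squared norm is therefore at most $j(M-j-1)/[(j+1)(M-j)]$. The product of these bounds for $j=m,\dots,n-1$ is $m(M-n)/[n(M-m)]$. This proves (\ref{eq:gap}) for centered $h$, and hence for all $h$.

\begin{thebibliography}{99}

\bibitem{Al} \textsc{Aldous, D.J.} (1985). Exchangeability and related topics. Lecture Notes in Math. \textbf{1117} 1--198. Springer, Berlin.

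\bibitem{BC} \textsc{Berkes, I.} and \textsc{Cs\'aki, E.} (2001). A universal result in almost sure central limit theory. \emph{Stochastic Process. Appl.} \textbf{94} 105--134.

\bibitem{BCPR} \textsc{Berti, P., Crimaldi, I., Pratelli, L.} and \textsc{Rigo, P.} (2009). Rate of convergence of predictive distributions for dependent data. \emph{Bernoulli} \textbf{15} 1351--1367.

\bibitem{BPR} \textsc{Berti, P., Pratelli, L.} and \textsc{Rigo, P.} (2018). Asymptotic predictive inference with exchangeable data. \emph{Braz. J. Probab. Stat.} \textbf{32} 815--833.

\bibitem{BD} \textsc{Blackwell, D.} and \textsc{Dubins, L.E.} (1962). Merging of opinions with increasing information. \emph{Ann. Math. Statist.} \textbf{33} 882--886.

\bibitem{Br} \textsc{Brosamler, G.A.} (1988). An almost everywhere central limit theorem. \emph{Math. Proc. Cambridge Philos. Soc.} \textbf{104} 561--574.

\bibitem{Bu} \textsc{Buehler, R.J.} (1959). Some validity criteria for statistical inferences. \emph{Ann. Math. Statist.} \textbf{30} 845--863.

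\bibitem{CN} \textsc{Castillo, I.} and \textsc{Nickl, R.} (2014). On the Bernstein--von Mises phenomenon for nonparametric Bayes procedures. \emph{Ann. Statist.} \textbf{42} 1941--1969.

\bibitem{CR} \textsc{Castillo, I.} and \textsc{Rousseau, J.} (2015). A Bernstein--von Mises theorem for smooth functionals in semiparametric models. \emph{Ann. Statist.} \textbf{43} 2353--2383.

\bibitem{CDR} \textsc{Cifarelli, D.M., Dolera, E.} and \textsc{Regazzini, E.} (2016). Frequentistic approximations to Bayesian prevision of exchangeable random elements. \emph{Internat. J. Approx. Reason.} \textbf{78} 138--152.

\bibitem{Co} \textsc{Cox, D.D.} (1993). An analysis of Bayesian inference for nonparametric regression. \emph{Ann. Statist.} \textbf{21} 903--923.

\bibitem{Da} \textsc{Dawid, A.P.} (1982). The well-calibrated Bayesian. \emph{J. Amer. Statist. Assoc.} \textbf{77} 605--610.

\bibitem{DKS} \textsc{Dembo, A., Kagan, A.} and \textsc{Shepp, L.A.} (2001). Remarks on the maximum correlation coefficient. \emph{Bernoulli} \textbf{7} 343--350.

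\bibitem{DF} \textsc{Diaconis, P.} and \textsc{Freedman, D.} (1986). On the consistency of Bayes estimates. \emph{Ann. Statist.} \textbf{14} 1--26.

\bibitem{DS} \textsc{Diaconis, P.} and \textsc{Shahshahani, M.} (1987). Time to reach stationarity in the Bernoulli--Laplace diffusion model. \emph{SIAM J. Math. Anal.} \textbf{18} 208--218.

\bibitem{DR} \textsc{Dolera, E.} and \textsc{Regazzini, E.} (2019). Uniform rates of the Glivenko--Cantelli convergence and their use in approximating Bayesian inferences. \emph{Bernoulli} \textbf{25} 2982--3015.

\bibitem{DV} \textsc{Donsker, M.D.} and \textsc{Varadhan, S.R.S.} (1975). Asymptotic evaluation of certain Markov process expectations for large time, I. \emph{Comm. Pure Appl. Math.} \textbf{28} 1--47.

\bibitem{Do} \textsc{Doob, J.L.} (1949). Application of the theory of martingales. In \emph{Le Calcul des Probabilit\'es et ses Applications} 23--27. CNRS, Paris.

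\bibitem{ES} \textsc{Efron, B.} and \textsc{Stein, C.} (1981). The jackknife estimate of variance. \emph{Ann. Statist.} \textbf{9} 586--596.

\bibitem{FP} \textsc{Fortini, S.} and \textsc{Petrone, S.} (2024). Exchangeability, prediction and predictive modeling in Bayesian statistics. arXiv:2402.10126.

\bibitem{Fr} \textsc{Freedman, D.} (1999). On the Bernstein--von Mises theorem with infinite-dimensional parameters. \emph{Ann. Statist.} \textbf{27} 1119--1141.

\bibitem{Ho} \textsc{Hoeffding, W.} (1948). A class of statistics with asymptotically normal distribution. \emph{Ann. Math. Statist.} \textbf{19} 293--325.

\bibitem{LP} \textsc{Lacey, M.T.} and \textsc{Philipp, W.} (1990). A note on the almost sure central limit theorem. \emph{Statist. Probab. Lett.} \textbf{9} 201--205.

\bibitem{LePe} \textsc{Le\'on, C.A.} and \textsc{Perron, F.} (2004). Optimal Hoeffding bounds for discrete reversible Markov chains. \emph{Ann. Appl. Probab.} \textbf{14} 958--970.

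\bibitem{Lo} \textsc{Lo, A.Y.} (1983). Weak convergence for Dirichlet processes. \emph{Sankhy\=a Ser. A} \textbf{45} 105--111.

\bibitem{LZ} \textsc{Lyons, T.J.} and \textsc{Zheng, W.} (1988). A crossing estimate for the canonical process on a Dirichlet space and a tightness result. \emph{Ast\'erisque} \textbf{157--158} 249--271.

\bibitem{MN} \textsc{M\"uller, U.K.} and \textsc{Norets, A.} (2016). Credibility of confidence sets in nonstandard econometric problems. \emph{Econometrica} \textbf{84} 2183--2213.

\bibitem{Pr} \textsc{Pratt, J.W.} (1965). Bayesian interpretation of standard inference statements. \emph{J. Roy. Statist. Soc. Ser. B} \textbf{27} 169--203.

\bibitem{Ro} \textsc{Rosa, P.} (2026). Semiparametric Bernstein--von Mises theorems from Stein's method. arXiv:2609.37939.

\bibitem{Sc} \textsc{Schatte, P.} (1988). On strong versions of the central limit theorem. \emph{Math. Nachr.} \textbf{137} 249--256.

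\bibitem{vdV} van der \textsc{Vaart, A.W.} (1998). \emph{Asymptotic Statistics}. Cambridge University Press, Cambridge.

\bibitem{Wu} \textsc{Wu, L.} (1999). Forward-backward martingale decomposition and compactness results for additive functionals of stationary ergodic Markov processes. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} \textbf{35} 121--141.

\end{thebibliography}
\end{document}
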